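\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{criterion}{Criterion}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\U}{\mathbb{U}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TV}{\mathrm{TV}}

\title{\textbf{Ranking many treatments with unknown propensity scores: minimax rates for comparability}}
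\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ranking of treatments should place one treatment above another whenever the first is better at every covariate value. Recent work formalized this requirement as a comparability criterion and studied the positivity needed to identify parameters that satisfy it. We ask whether, once positivity holds, ranking $d$ treatments takes more data than comparing every pair of them. It can take polynomially more, even for fixed $d$. With unrestricted propensity scores, $p$ covariates, and outcome regressions of H\"older smoothness $\beta\le1$, the smallest margin that a ranking can reliably respect has order $n^{-1/2}\vee n^{-d\beta/\{2\beta+(d-1)p\}}$. With $M$ discrete strata and a small fixed margin, pairs require of order $M^{1/2}$ observations and a ranking requires $M^{1-1/d}$. The lower bounds hold under strong positivity and do not depend on a choice of estimand. In the gap between the two rates, reliable pairwise comparisons exist but must sometimes form a cycle. We then determine the minimax rate when the covariate distribution is known and the propensity scores are estimated with $L_2$ error $r$. It has four regimes when $d\ge4$, and it is attained by matching at two scales. An error $r\le n^{-1/14}$ always suffices to remove the extra cost of ranking.
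\end{abstract}

\section{Introduction}

Many observational studies end in a league table. A regulator who profiles hospitals or dialysis facilities, for instance, gives each provider one score and sorts the scores. Because providers treat different patients, it is not obvious what the resulting order should be required to get right.

\bigskip

\citet{mcclean} addressed this with a comparability criterion. Its weakest version asks that a treatment with a larger conditional mean potential outcome at almost every covariate value receive a larger parameter. They showed that stochastic interventions with this property are identified only if some subjects can receive all $d$ treatments. They also estimated one comparable family, the smooth trimmed treatment-specific means, at the parametric rate. That result needs propensity scores estimated faster than $n^{-1/4}$, and its bias bound grows with $d$ through multiplicative factors.

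\bigskip

This suggests a question about the criterion itself. Suppose positivity is not in doubt, and the analyst may use any estimand and any estimator. \emph{Does ranking $d$ treatments take more data than comparing each pair of them?} For fixed $d$ one might expect to lose only a constant, since there are finitely many pairs.

\bigskip

Earlier work covers neighboring questions. Pairwise matched analyses can be intransitive because they concern different populations \citep{lopez}, and regression weights can reverse the order of average effects \citep{lal}. Matching all arms at once \citep{rassen} and generalized overlap weights \citep{li} restore a common population, but these works do not show that the resulting loss of data is unavoidable. The closest minimax results concern two treatments. \citet{robins08,robins09} developed second-order estimators and lower bounds for covariance-type functionals under low smoothness. With $M$ discrete strata, \citet{zeng} showed that the average treatment effect needs about $M$ observations, up to logarithms. They also showed that about $M^{1/2}$ suffice for a homogeneous effect, or for a variance-weighted effect when the covariate distribution is known. \citet{kramer} study a growing number of treatments, where a central difficulty is that each arm has few subjects.

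\bigskip

We show that a fixed number of treatments changes the \emph{exponent} of the minimax rate. We are not aware of an earlier result of this kind for treatment rankings. Our first theorem gives the exact order of the smallest margin that a ranking can respect when the propensity scores are unrestricted. For $d=2$ it is the familiar second-order rate. When that rate is slower than parametric, every additional treatment slows it further. Our second theorem gives the exact order for every level of accuracy of a propensity score estimate, when the covariate distribution is known. Neither result has a logarithmic gap.

\bigskip

Several of our tools have precedents. Treating a pilot estimate as fixed, with a known error bound, follows \citet{balakrishnan}; see \citet{bonvini} and \citet{gu} for other ways to sharpen black-box guarantees. Cubic statistics that use several resolutions appear in \citet{kerkyacharian} and \citet{robins08}. Our lower bounds use mixtures with matching moments, as in \citet{robins09}, \citet{wu} and \citet{zeng}. The threshold $M^{1-1/d}$ for $d$-fold collisions also governs estimation of the R\'enyi entropy of integer order $d$ \citep{acharya}. Here no functional is specified in advance, and the main task is to show that transitivity alone forces a procedure to use such collisions.

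\subsection{Structure of the paper}

Section~\ref{sec:setup} gives the model. Section~\ref{sec:main} states a finite-sample criterion and its minimax rate. Section~\ref{sec:pilot} adds an estimate of the propensity scores. Section~\ref{sec:scores} constructs optimal scores, and Section~\ref{sec:discussion} discusses limitations. The appendix contains the proofs.

\section{Setup and background}\label{sec:setup}

\subsection{Data and nuisance functions}

The data are $n$ independent copies of $Z=(X,A,Y)$, with covariates $X\in[0,1]^p$ and treatment $A\in\{1,\dots,d\}$, where $d\ge2$ and $n\ge d\vee3$. The potential outcomes $Y^1,\dots,Y^d$ lie in $[0,1]$. Write $\pi_a(x)=\Pb(A=a\mid X=x)$ and $\mu_a(x)=\E(Y^a\mid X=x)$.

\subsection{Causal and statistical assumptions}

Fix $0<\varepsilon\le1/(2d)$ and $0<\beta\le1$.

\begin{assumption}\label{as:causal}
\emph{Consistency and exchangeability:} $Y=Y^A$, and each $Y^a$ is independent of $A$ given $X$.
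\end{assumption}

\begin{assumption}\label{as:overlap}
\emph{Common overlap:} $\Pb\{\min_a\pi_a(X)\ge\varepsilon\}\ge\varepsilon$.
\end{assumption}

\begin{assumption}\label{as:smooth}
\emph{Smoothness:} $|\mu_a(x)-\mu_a(x')|\le\|x-x'\|_\infty^\beta$ for all $a,x,x'$.
\end{assumption}

Assumption~\ref{as:overlap} is a quantitative form of the positivity condition of \citet{mcclean}. It allows arbitrary positivity violations on most of the population. Let $\cP$ be the set of distributions satisfying all three assumptions. No smoothness is imposed on the propensity scores or on the distribution of $X$. Let $\cP_M$ be the model in which $X\in\{1,\dots,M\}$ and only Assumptions~\ref{as:causal} and~\ref{as:overlap} are imposed.

\subsection{Notation}

Put $\gamma=p/\beta$, and fix an error level $0<\alpha<1/d$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(d,p,\beta,\varepsilon,\alpha)$. For functions, $\|\cdot\|$ is the $L_2(\Pb)$ norm. We write $\one(\cdot)$ for an indicator, $\one_a$ for the $a$th standard basis vector, and $\U k$ for the average of a kernel $k$ over ordered tuples of distinct observations.

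\section{Comparability and sample size}\label{sec:main}

\subsection{A finite-sample comparability criterion}

A finite sample cannot detect an arbitrarily small advantage, so we attach a margin to the criterion. Write $a\succ_\delta b$ if $\mu_a(X)\ge\mu_b(X)+\delta$ almost surely. A \emph{score vector} $\widehat\psi\in\R^d$ is any function of the sample, possibly randomized.

\begin{criterion}\label{crit}
\textbf{($\delta$-comparability)} A score vector is $\delta$-comparable over a model $\mathcal Q$ if, for every $\Pb\in\mathcal Q$,
\[
\Pb\big(\widehat\psi_a>\widehat\psi_b\text{ for all $a,b$ such that }a\succ_\delta b\big)\ge1-\alpha .
\]
\end{criterion}

The \emph{resolution} $\delta_n(\mathcal Q)$ is the infimum of the margins $\delta>0$ for which such scores exist. It is at most one. The criterion asks little: the scores need not estimate anything, and pairs without a dominance relation may be ordered arbitrarily.

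\subsection{The minimax resolution}

\begin{theorem}\label{thm:main}
\textbf{(Unrestricted propensity scores)} Uniformly in $n$ and $M$,
\[
\delta_n(\cP)\asymp n^{-1/2}\vee n^{-\frac{d\beta}{2\beta+(d-1)p}},
\qquad
\delta_n(\cP_M)\asymp1\wedge\left(\frac1n\vee\frac{M^{d-1}}{n^d}\right)^{1/2}.
\]
The lower bounds remain true if the distribution of $X$ is revealed to the analyst and all propensity scores are at least a sufficiently small positive constant depending only on $d$.
\end{theorem}

The number of treatments enters the exponent whenever $p>2\beta$. With four covariates and Lipschitz regressions, the resolution is $n^{-1/3}$ for two treatments, $n^{-3/10}$ for three, and $n^{-5/19}$ for ten. As $d$ increases the exponent approaches $\beta/p$, which corresponds to the bias of matching every subject to a nearest neighbor \citep[cf.][]{abadie}. Thus the freedom to choose a convenient target population is valuable with two treatments and worth little with many. In the discrete model, a small margin $\delta$ requires $n\asymp\delta^{-2}+M^{1-1/d}\delta^{-2/d}$.

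\medskip

The lower bound cannot be avoided by designing a better comparable parameter.

\begin{corollary}\label{cor:param}
\textbf{(All comparable parameters)} Let $\psi:\cP\to\R^d$, possibly depending on $n$, satisfy $\psi_a-\psi_b\ge c_0\delta$ whenever $a\succ_\delta b$, for some $c_0>0$. Then every estimator satisfies
\[
\sup_{\Pb\in\cP}\Pb\Big\{\max_a|\widehat\psi_a-\psi_a|\ge c_0\,\delta_n(\cP)/4\Big\}>\alpha .
\]
\end{corollary}

This covers the trimmed means of \citet{mcclean}, with $c_0=\varepsilon$. It covers their smooth trimmed means for any nonnegative increasing smoothing function $s$ with $s(\varepsilon)>0$, with $c_0=\varepsilon s(\varepsilon)^d$. It also covers generalized overlap-weighted means, with $c_0=1$. A particular parameter may be harder to estimate than this bound indicates.

\subsection{Pairs versus rankings}

A \emph{pairwise procedure} names a winner for each pair of treatments, with no requirement of transitivity. Call a sequence of such procedures \emph{reliable} at margins $\delta=\delta(n)$ if, with probability tending to one uniformly over $\cP$, it names $a$ the winner over $b$ whenever $a\succ_\delta b$.

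\begin{corollary}\label{cor:cycle}
\textbf{(Unavoidable cycles)} Suppose $d\ge3$, $\gamma>2$, and
\[
n^{-2/(2+\gamma)}\ll\delta\ll n^{-d/\{2+(d-1)\gamma\}} .
\]
Reliable pairwise procedures exist. For every such procedure there is a sequence of distributions in $\cP$, with propensity scores uniformly bounded away from zero, under which it reports with probability tending to one that $1$ beats $2$, $2$ beats $3$, \dots, and $d$ beats $1$.
\end{corollary}

In this range of margins, any rule that converts pairwise verdicts into a league table must give up their reliability.

\subsection{Why all $d$ treatments must meet}

Consider a population in which every stratum lacks some treatment. The unobserved means can then be filled in so that any chosen link in the cycle $1,2,\dots,d,1$ is a dominance relation, provided the observed means decrease along the remaining links. No ranking respects all these possibilities. The next lemma shows that populations with strong positivity can reproduce this ambiguity until $d$ subjects are seen in one stratum.

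\medskip

Let $\mathbb S$ be the probability simplex in $\R^d$. Let $\mathcal F$ be the space of functions of $(\pi,\xi)\in\mathbb S\times\R^d$ spanned by
\[
\prod_{i=1}^k\pi_{a_i}\prod_{i\in I}\xi_{a_i},
\qquad 1\le k\le d-1,\quad a_1,\dots,a_k\in\{1,\dots,d\},\quad\emptyset\ne I\subseteq\{1,\dots,k\}.
\]
Let $\Phi=(\Phi_1,\dots,\Phi_D)$ be a basis of $\mathcal F$. Suppose a stratum has random propensity vector $\pi$ and binary outcomes with means $1/2+\lambda\xi$, for a fixed scalar $\lambda$. Then the law of $\pi$ and the vector $\E\Phi(\pi,\xi)$ determine the distribution of any $d-1$ subjects from it.

\begin{lemma}\label{lem:mimic}
\textbf{(Imitating a positivity violation)} There are a finitely supported law on the relative interior of $\mathbb S$, a vector $z_0\in\R^D$, and constants $c_1,C_1>0$, all depending only on $d$, with the following property. For each $e\in\{1,\dots,d\}$ and each $z$ with $\|z-z_0\|_\infty\le c_1$, there is a random pair $(\pi,\xi)$ in which $\pi$ has that law and, with indices modulo $d$,
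\[
\xi_e-\xi_{e+1}\ge1,\qquad\|\xi\|_\infty\le C_1,\qquad\E\Phi(\pi,\xi)=z .
\]
\end{lemma}

The proof rests on the fact that a polynomial of degree less than $d$ cannot vanish on all $d$ facets of the simplex without vanishing on the whole simplex.

\section{Comparability with estimated propensity scores}\label{sec:pilot}

Analysts usually have some information about treatment assignment. Let $\widehat\pi:[0,1]^p\to\mathbb S$ be a fixed estimate, for example from an independent sample. For a distribution $\nu$ and $0\le r\le1$, define
\[
\cP(\nu,\widehat\pi,r)=\Big\{\Pb\in\cP:\ X\sim\nu,\ \max_a\|\widehat\pi_a-\pi_a\|\le r\Big\}.
\]
Scores for this model may use $\nu$, $\widehat\pi$ and $r$. Set
\[
R_1=n^{-1/2},\quad
R_2=\Big(\frac{r^\gamma}{n^2}\Big)^{\frac1{2+\gamma}},\quad
R_3=\Big(\frac{r^{3\gamma}}{n^3}\Big)^{\frac1{2+2\gamma}},\quad
R_4=\Big(\frac{r^{2(d-1)\gamma}}{n^d}\Big)^{\frac1{2+(d-1)\gamma}} .
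\]

\begin{theorem}\label{thm:pilot}
\textbf{(Estimated propensity scores)} Uniformly in $n$ and $r\in[0,1]$,
\[
\sup_{\nu,\widehat\pi}\ \delta_n\{\cP(\nu,\widehat\pi,r)\}\asymp R:=
\begin{cases}
R_1\vee R_2,&d=2,\\
R_1\vee R_2\vee R_3\vee R_4,&d\ge3.
\end{cases}
\]
\end{theorem}

If $\gamma\le2$, the rate is always parametric. If $\gamma>2$ and $d\ge3$, write $r=n^{-t}$. Equating successive exponents gives the breakpoints
\[
t_1=\frac{\gamma-2}{2\gamma}\ >\ t_2=\frac{\gamma-2}{\gamma(\gamma+4)}\ >\ t_3=\frac{(d-3)(\gamma-2)}{\gamma\{(d-3)(\gamma+4)+2\gamma+2\}},
\]
and the regimes in Table~\ref{tab}. All four are nonempty when $d\ge4$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Accuracy $r=n^{-t}$&Resolution&Observations that limit the rate\\
\midrule
$t\ge t_1$&$R_1$&single subjects\\
$t_2\le t<t_1$&$R_2$&close pairs\\
$t_3\le t<t_2$&$R_3$&a close pair with a more distant third subject\\
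$0\le t<t_3$&$R_4$&groups of $d$ neighbors\\
\bottomrule
\end{tabular}
\caption{The regimes of Theorem~\ref{thm:pilot} when $p>2\beta$ and $d\ge3$.}\label{tab}
\end{table}

Two consequences are worth noting. First, a parametric resolution is possible exactly when $r\lesssim n^{\beta/p-1/2}$. By comparison, with an outcome regression error of $n^{-\beta/(2\beta+p)}$, the conditions of \citet{mcclean} require both $r=o(n^{\beta/(2\beta+p)-1/2})$ and $r=o(n^{-1/4})$. In return, they obtain inference for a fixed parameter without knowing $\nu$.

\medskip

Second, ranking has the two-treatment rate exactly when $t\ge t_2$. The largest value of $t_2$ is $(2-\sqrt3)/4<1/14$, attained at $\gamma=2+2\sqrt3$. Hence $r\le n^{-1/14}$ removes the extra cost of ranking for every fixed $d$, $p$ and $\beta\le1$.

\section{Optimal scores: matching at one and two scales}\label{sec:scores}

\subsection{Matching all treatments}

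Partition the covariate space into $M$ cells. In cell $Q$, let $T_Q$ be the smallest of the $d$ treatment counts, and retain the first $T_Q$ subjects from each arm. Let $\widehat\psi_a$ be the average outcome of all retained subjects in arm $a$, or zero if there are none.

\begin{proposition}\label{prop:match}
\textbf{(Matched sets)} Let $0<\delta\le1$. Suppose Assumptions~\ref{as:causal} and~\ref{as:overlap} hold and each $\mu_a$ varies by at most $\delta/2$ within each cell. The probability that $\widehat\psi_a\le\widehat\psi_b$ for some $a\succ_\delta b$ is $O\{(M\vee n)^{d-1}/(n^d\delta^2)\}$.
\end{proposition}

This procedure attains Theorem~\ref{thm:main}. When $p>2\beta$ it can discard almost the whole sample, including most of the close pairs. The lower bound shows that no use of the discarded subjects improves the rate.

\subsection{A two-scale correction}

To use $\widehat\pi$, take nested partitions: a fine one with $K_1$ cells and a coarse one with $K_2$ cells. Suppose each $\mu_a$ varies by at most $\omega_1$ on fine cells and $\omega_2$ on coarse cells. Put
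\[
G=\{x:\min_a\widehat\pi_a(x)\ge\varepsilon/2\},\qquad J=K_2\vee n,\qquad N=\lceil K_1/J\rceil,\qquad q=\frac{\varepsilon}{8JN}.
\]
Append an independent uniform variable to $X$, so that sets can be divided into parts of any desired mass. Inside $G$, select $J$ disjoint \emph{blocks}, each contained in a coarse cell. Each block is to consist of $N$ disjoint \emph{pieces}, each of mass $q$ and contained in a fine cell. For subjects in these blocks let $w_i=1/\widehat\pi_{A_i}(X_i)$. Define
\begin{align*}
k_a(Z_1,\dots,Z_d)&=\frac{w_1\cdots w_d\,Y_a}{J(Nq)^d}\,
\one(X_1,\dots,X_d\text{ share a block};\ A_i=i\text{ for all }i),\\
l_a(Z_1,Z_2,Z_3)&=\frac{w_1w_2w_3\,(Y_3-Y_1)}{JN^2q^3}\,
\one\left(\begin{array}{c}X_1,X_2\text{ share a piece},\ X_3\text{ is in their block},\\A_1=A_2=A_3=a\end{array}\right).
\end{align*}
The score is $\widehat\psi_a=\U k_a+\U l_a$. The first term matches all $d$ arms at the coarse scale. The second uses subjects from one arm to correct for imbalance inside blocks.

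\medskip

Let $\av{\cdot}_B$ denote the average over block $B$, and let $\rho_a=\pi_a/\widehat\pi_a$ on $G$. The scores approximate
\[
\theta_a=\frac1J\sum_BW_B\av{\mu_a}_B,\qquad W_B=\prod_{b=1}^d\av{\rho_b}_B .
\]
The weights $W_B$ are nonnegative and common to all treatments.

\begin{proposition}\label{prop:two}
\textbf{(Bias and variance)} There is a constant $r_0>0$ such that, for $r\le r_0$ and $\Pb\in\cP(\nu,\widehat\pi,r)$, the blocks exist, $a\succ_\delta b$ implies $\theta_a-\theta_b\ge\delta/2$, and
\[
|\E\widehat\psi_a-\theta_a|\lesssim r\omega_1+r^2\omega_2,\qquad
\V(\U k_a)\lesssim\frac{J^{d-1}}{n^d},\qquad
\V(\U l_a)\lesssim\frac{J^2N}{n^3}.
\]
If $N=1$, then $\E l_a=0$, so the second term of the score may be omitted.
\end{proposition}

The coarse scale is multiplied by $r^2$ in the bias. Groups of $d$ subjects can therefore be matched much more loosely than pairs, which explains the last two rows of Table~\ref{tab}.

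\section{Discussion}\label{sec:discussion}

Comparability requires a subpopulation that can receive every treatment. Our results give a sample counterpart: without information on the propensity scores, an optimal ranking is limited by the number of neighborhoods in which $d$ subjects are actually observed. Pairwise comparisons escape this limit, at the price of cycles. A slowly converging propensity estimate closes the gap when the covariate distribution is known.

\bigskip

Several questions remain. Our upper bounds cover $\beta\le1$, and we have not determined the rates for smoother regressions. The two-scale score uses $\nu$ and $r$, and we do not know whether its rate is attainable without them. The lower bounds use a least favorable covariate distribution and require $\alpha<1/d$. Finally, $d$ is fixed and the constants in Lemma~\ref{lem:mimic} are not explicit, so a growing number of providers would need a quantitative version of that lemma.

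\appendix
\bigskip
\noindent{\LARGE\textbf{Appendix}}

\begin{itemize}
\item Appendix~\ref{app:upper} proves the propositions and the upper bounds in both theorems.
\item Appendix~\ref{app:tools} proves Lemma~\ref{lem:mimic} and two testing lemmas.
\item Appendix~\ref{app:lower} proves the lower bounds and the corollaries.
\end{itemize}

For a margin $\delta$, write $M_1=(r/\delta)^\gamma$ and $M_2=(r^2/\delta)^\gamma\le M_1$. We repeatedly use
\begin{equation}\label{eq:ratios}
\frac{M_1}{n^2\delta^2}=\Big(\frac{R_2}\delta\Big)^{2+\gamma},\qquad
\frac{M_1M_2}{n^3\delta^2}=\Big(\frac{R_3}\delta\Big)^{2+2\gamma},\qquad
\frac{M_2^{d-1}}{n^d\delta^2}=\Big(\frac{R_4}\delta\Big)^{2+(d-1)\gamma}.
\end{equation}

\section{Upper bounds}\label{app:upper}

\subsection*{Proof of Proposition~\ref{prop:match}}

Let $T=\sum_QT_Q$, and condition on all $(X_i,A_i)$. Suppose $T>0$ and $a\succ_\delta b$. Pairing retained subjects within cells shows that $\widehat\psi_a-\widehat\psi_b$ has conditional mean at least $\delta/2$. By Hoeffding's inequality, it is nonpositive with conditional probability at most $\exp(-T\delta^2/4)$. This bound is trivially true when $T=0$.

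To bound $T$, put $J=M\vee n$, $q=\varepsilon^2/(2J)$, and $q_Q=\min_a\Pb(X\in Q,A=a)$. Assumption~\ref{as:overlap} gives $\sum_Qq_Q\ge\varepsilon^2$, so $\sum_Q\lfloor q_Q/q\rfloor\ge2J-M\ge J$. Attach an independent uniform variable to each subject. We can then find disjoint events $E_{ja}$, for $j\le J$ and $a\le d$, each of probability $q$, with $E_{ja}\subseteq\{X\in Q_j,A=a\}$. The cells $Q_j$ may repeat.

Let $I_j$ indicate that each of $E_{j1},\dots,E_{jd}$ contains a subject. Then $T\ge\sum_jI_j$. Since $ndq\le1/2$,
\[
m:=\sum_j\E I_j\ge J\,\frac{n!}{(n-d)!}\,q^d(1-dq)^{n-d}\gtrsim\frac{n^d}{J^{d-1}} .
\]
Nondecreasing functions of disjoint sets of multinomial counts have nonpositive covariance \citep{joagdev}. Hence $\V(\sum_jI_j)\le m$ and $\Pb(T<m/2)\le4/m$. The failure probability is at most $4/m+d^2\exp(-m\delta^2/8)\lesssim1/(m\delta^2)$. \qed

\subsection*{Proof of Proposition~\ref{prop:two}}

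\emph{Blocks.} By Markov's inequality, $\nu(G)\ge\varepsilon-4dr^2/\varepsilon^2\ge\varepsilon/2$ for small $r_0$. Cut as many pieces of mass $q$ as possible from the intersection of $G$ with each fine cell. This discards mass at most $K_1q\le\varepsilon/8$. Within each coarse cell, group the pieces into sets of $N$. This discards at most $K_2Nq\le\varepsilon/8$. Mass at least $\varepsilon/4=2JNq$ remains, so we can keep $J$ blocks.

\medskip

\emph{Separation.} Put $u_b=\rho_b-1$ and $\Delta_B^2=\sum_b\av{u_b^2}_B$. On $G$ we have $|u_b|\le(2/\varepsilon)|\pi_b-\widehat\pi_b|$, and the blocks have total mass $\varepsilon/8$. Therefore
\begin{equation}\label{eq:Delta}
\Delta_B\lesssim1,\qquad\frac1J\sum_B\Delta_B^2\lesssim r^2,\qquad\frac1J\sum_B\Delta_B\lesssim r .
\end{equation}
Since $W_B=1+O(\Delta_B)$, the average of the $W_B$ is at least $1/2$ for small $r_0$. As $W_B\ge0$, the relation $a\succ_\delta b$ implies $\theta_a-\theta_b\ge\delta/2$.

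\medskip

\emph{Bias.} Fix a block and an arm $a$, and drop both subscripts from $\av\cdot_B$, $\Delta_B$, $\rho_a$, $u_a$ and $\mu_a$. Let $f^\flat$ denote the function obtained by averaging $f$ over each piece. Direct integration shows that $\E\widehat\psi_a$ is the average over blocks of
\[
\av{\rho\mu}\prod_{b\ne a}\av{\rho_b}+\Big\{\av{\rho\rho^\flat}\av{\rho\mu}-\av{\rho\rho^\flat\mu}\av\rho\Big\}.
\]
The braces come from $l_a$. They vanish when $N=1$, because then $\rho^\flat=\av\rho$. Put $v=\mu-\av\mu$, so that $\av v=0$, $|v|\le\omega_2$ and $|v-v^\flat|\le\omega_1$. Subtracting $W_B\av\mu$ from the last display leaves
\begin{equation}\label{eq:bias}
\av{uv}\Big\{\prod_{b\ne a}\av{\rho_b}+\av{\rho\rho^\flat}\Big\}
-\Big\{\av{uv}+\av{u^\flat v}+\av{uu^\flat v}\Big\}\av\rho .
\end{equation}
The first braces equal $2+O(\Delta)$, and $\av\rho=1+O(\Delta)$. By Cauchy--Schwarz, $|\av{uv}|$ and $|\av{u^\flat v}|$ are at most $\omega_2\Delta$, and $|\av{uu^\flat v}|\le\omega_2\Delta^2$. Since $\av{u^\flat v}=\av{uv^\flat}$, expression \eqref{eq:bias} equals
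\[
\av{u(v-v^\flat)}+O(\omega_2\Delta^2)=O(\omega_1\Delta+\omega_2\Delta^2).
\]
Averaging and applying \eqref{eq:Delta} gives the bias bound.

\medskip

\emph{Variance.} For a square-integrable kernel $k$ of fixed order $m\le n$, symmetrization and the variance formula of \citet{hoeffding} give
\[
\V(\U k)\lesssim\sum_{\emptyset\ne S\subseteq\{1,\dots,m\}}n^{-|S|}\,\E\big[\E\{k\mid Z_i,\ i\in S\}^2\big].
\]
The weights $w_i$ are bounded, blocks have mass of order $1/J$, and pieces have mass of order $1/(JN)$. For $k_a$, the conditional expectation is $O(J^{|S|-1})$ and vanishes unless the subjects in $S$ share a block. Its second moment is thus $O(J^{|S|-1})$. For $l_a$, the same calculation bounds the second moment by a constant times
\[
1\ \text{ if }|S|=1,\qquad J\ \text{ if }S=\{1,3\}\text{ or }\{2,3\},\qquad JN\ \text{ if }S=\{1,2\},\qquad J^2N\ \text{ if }|S|=3 .
\]
Because $J\ge n$, the bound for the full set $S$ dominates in each case. \qed

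\subsection*{Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:pilot}}

Margins above one make Criterion~\ref{crit} vacuous, so we only consider $\delta\le1$. For $\cP_M$, apply Proposition~\ref{prop:match} with the strata as cells. For $\cP$, apply it with $M\lesssim\delta^{-\gamma}$ cubes of side at most $(\delta/2)^{1/\beta}$. The failure probability is then
\[
O\big\{(n\delta^2)^{-1}+(n^d\delta^{2+(d-1)\gamma})^{-1}\big\}.
\]
In both models it is at most $\alpha$ when $\delta$ is a large constant times the rate in Theorem~\ref{thm:main}.

\medskip

The exponent $k/\{2+(k-1)\gamma\}$ is monotone in $k\ge1$. Hence at $r=1$ the rate $R$ equals the first rate in Theorem~\ref{thm:main}. That theorem therefore gives the upper bound in Theorem~\ref{thm:pilot} for $r>r_0$.

For $r\le r_0$ and $d\ge3$, take $\omega_1=1\wedge(c\delta/r)$ and $\omega_2=1\wedge(c\delta/r^2)$, both equal to one if $r=0$. Choose the constant $c$ so that the bias in Proposition~\ref{prop:two} is at most $\delta/8$. Nested dyadic partitions achieve these oscillations with $K_j\lesssim1\vee M_j$. Then $J\lesssim n\vee M_2$ and $JN\le K_1+J\lesssim n\vee M_1$, so
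\[
\V(\widehat\psi_a)\lesssim\frac1n+\frac{M_1}{n^2}+\frac{M_1M_2}{n^3}+\frac{M_2^{d-1}}{n^d}.
\]
For $d=2$, use the fine partition at both scales and omit $l_a$, which is allowed because $N=1$. The bias bound still holds, and only the first two variance terms remain.

Let $\delta=CR$ with $C$ large. By \eqref{eq:ratios} and Chebyshev's inequality, $\max_a|\widehat\psi_a-\theta_a|<\delta/4$ with probability at least $1-\alpha$. On this event every relation $a\succ_\delta b$ is respected. \qed

\section{Tools for the lower bounds}\label{app:tools}

\subsection*{Proof of Lemma~\ref{lem:mimic}}

For each $a$, define
\[
F_a=\{\pi\in\mathbb S:\pi_a=0\},\qquad O_a=\{\xi\in\R^d:\xi_e-\xi_{e+1}>1\text{ for all }e\notin\{a-1,a\}\}.
\]
The set $O_a$ is open. It is nonempty because its constraints lie along a path. For $\xi\in O_a$, define $T_{ae}\xi$ by changing only coordinate $a$: set it to $\xi_{a+1}+1$ if $e=a$, set it to $\xi_{a-1}-1$ if $e=a-1$, and leave it unchanged otherwise. Then $(T_{ae}\xi)_e-(T_{ae}\xi)_{e+1}\ge1$. Every generator of $\mathcal F$ containing $\xi_a$ also contains $\pi_a$, so
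\begin{equation}\label{eq:invisible}
\Phi(\pi,T_{ae}\xi)=\Phi(\pi,\xi)\qquad\text{for }\pi\in F_a .
\end{equation}

We claim that the vectors $\Phi(\pi,\xi)-\Phi(\pi,\tilde\xi)$, over all $a$, $\pi\in F_a$ and $\xi,\tilde\xi\in O_a$, span $\R^D$. Otherwise some nonzero $f\in\mathcal F$ has $f(\pi,\cdot)$ constant on $O_a$ for every $a$ and $\pi\in F_a$. Being a polynomial, $f(\pi,\cdot)$ is then constant on $\R^d$, and so equals $f(\pi,0)=0$. Now fix $\xi$. On the affine hull of $\mathbb S$, the polynomial $f(\cdot,\xi)$ has degree at most $d-1$ and vanishes on the $d$ distinct hyperplanes $\{\pi_a=0\}$. It is divisible by $d$ pairwise nonproportional affine functions, and is therefore zero. This contradiction proves the claim.

Choose $(a_i,\pi^i,\xi^i,\tilde\xi^i)$, for $i\le D$, whose difference vectors form a basis. Given $t\in[0,1]$ and $\vartheta\in[0,1]^D$, draw $i$ uniformly and set
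\[
\pi=(1-t)\pi^i+t(1/d,\dots,1/d),\qquad
\xi=\begin{cases}T_{a_ie}\xi^i&\text{with probability }\vartheta_i,\\T_{a_ie}\tilde\xi^i&\text{otherwise.}\end{cases}
\]
Then $\E\Phi(\pi,\xi)=\Lambda_{e,t}(\vartheta)$ for an affine map $\Lambda_{e,t}$ that is continuous in $t$. By \eqref{eq:invisible}, $\Lambda_{e,0}$ does not depend on $e$. By the choice of basis, it is invertible. Put $z_0=\Lambda_{e,0}(1/2,\dots,1/2)$.

By continuity there are $t>0$ and $c_1>0$ such that, for all $e$, the map $\Lambda_{e,t}$ is invertible and $\Lambda_{e,t}^{-1}(z)\in[0,1]^D$ whenever $\|z-z_0\|_\infty\le c_1$. The law of $\pi$ depends on neither $e$ nor $z$, and its coordinates are at least $t/d$. The vector $\xi$ takes values in a fixed finite set. \qed

\subsection*{Testing lemmas}

Put $\eta=(1/d-\alpha)/3$. For a prior $\Pi_e$ on distributions, let $\overline\Pb_e$ be the resulting mixture law of the sample.

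\begin{lemma}\label{lem:cycle}
Let $2\le d_0\le d$, with indices $e$ taken modulo $d_0$. Suppose that, for $e=1,\dots,d_0$, the prior $\Pi_e$ is supported on distributions with $e\succ_\delta e+1$, that $\Pi_e(\mathcal Q)\ge1-\eta$, and that $\TV(\overline\Pb_e,\overline\Pb_1)\le\eta$. Then $\delta_n(\mathcal Q)\ge\delta$.
\end{lemma}

\begin{proof}
The events $\{\widehat\psi_e\le\widehat\psi_{e+1}\}$ cover the sample space. One has $\overline\Pb_1$-probability at least $1/d$, and hence $\overline\Pb_e$-probability at least $1/d-\eta=\alpha+2\eta$. For $\delta$-comparable scores this probability would be at most $\alpha+\eta$. Finally, scores that are comparable at a smaller margin are also $\delta$-comparable.
\end{proof}

Our priors share the following form. The covariate is uniform on $JN$ \emph{sites}, grouped into $J\ge n$ blocks of $N$ sites. The values of $(\pi,\mu)$ are drawn independently and identically across blocks. Given $X$, the treatment has law $\pi(X)$, and the $Y^a$ are Bernoulli with means $\mu_a(X)$, all independently. We take $\widehat\pi_a\equiv1/d$.

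Condition on all covariates and consider one block, containing $k$ subjects. Let $p_e$ be the joint mass function of their treatments and outcomes, averaged over $\Pi_e$. We write its arguments as $a_i$ and $y_i=2Y_i-1$.

\begin{lemma}\label{lem:tv}
Suppose that at every site the propensity scores are at least a positive constant and the outcome means lie in $[1/4,3/4]$. Suppose also that $|p_e-p_1|\le C^k\delta$ for a constant $C$.
\begin{enumerate}
\item[(a)] If $p_e=p_1$ whenever $k<m$, where $1\le m\le d$, then $\TV^2(\overline\Pb_e,\overline\Pb_1)\lesssim n^m\delta^2/J^{m-1}$.
\item[(b)] If $p_e=p_1$ unless $k\ge3$ and two subjects share a site, then $\TV^2(\overline\Pb_e,\overline\Pb_1)\lesssim n^3\delta^2/(J^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $(2d)^k$ arguments, and $p_1\ge c^k$ at each for a constant $c>0$. Hence $\sum(\sqrt{p_e}-\sqrt{p_1})^2\le C_2^k\delta^2$ for a constant $C_2\ge1$. The covariates have the same law under all mixtures, and the blocks are independent given the covariates. Squared Hellinger distance is subadditive over products and bounds $\TV^2$. Thus
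\[
\TV^2(\overline\Pb_e,\overline\Pb_1)\le J\delta^2\,\E\{C_2^k\,\one(p_e\ne p_1)\}.
\]
In case (a), bound the indicator by the number of ordered $m$-tuples of distinct subjects in the block. The expectation is at most $n^mJ^{-m}C_2^m(1+C_2/J)^n\lesssim(n/J)^m$. In case (b), count ordered triples in the block whose first two members share a site. A given triple does so with probability $J^{-3}N^{-1}$, and the same calculation applies.
\end{proof}

\subsection*{Placing the sites}

Suppose each $\mu_a$ differs by at most $\omega_1$ between sites in one block, and by at most $\omega_2$ between any two sites, where $0<\omega_1\le\omega_2\le1$. The unit cube contains $J\gtrsim\omega_2^{-\gamma}$ cubes whose sides equal $\omega_2^{1/\beta}$ and whose mutual distances are at least $\omega_2^{1/\beta}$. Use one cube for each block. In it place either a single site, or a grid of $N\ge(\omega_2/\omega_1)^\gamma$ sites with spacing $\omega_1^{1/\beta}$. In the second case $JN\gtrsim\omega_1^{-\gamma}$.

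The inequality in Assumption~\ref{as:smooth} then holds on the sites. It is preserved by the extension $x\mapsto1\wedge\min_{x'}\{\mu_a(x')+\|x-x'\|_\infty^\beta\}$, where $x'$ ranges over the sites \citep{mcshane}.

\section{Lower bounds and corollaries}\label{app:lower}

\subsection*{Proof of the lower bound in Theorem~\ref{thm:pilot}}

Let $\delta=cR$, where the small constant $c$ is chosen last. We distinguish cases according to which term attains $R$.

\paragraph{Case 1: $R=R_1$.} Take $d_0=2$, $\pi_a\equiv1/d$, and $\mu\equiv1/2+\delta\one_e$. The squared Hellinger distance for one observation is $O(\delta^2)$. Hence $\TV^2\lesssim n\delta^2=c^2$, and Lemma~\ref{lem:cycle} applies.

\medskip

In the other cases $r>0$. We first check that there are enough blocks, using \eqref{eq:ratios} at margin $R$. If $R=R_2\ge R_1$, then $M_1\ge n$ at that margin. If $R=R_4\ge R_1$ or $R=R_3\ge R_2$, then $M_2\ge n$ at that margin. At margin $\delta=cR$, it follows that
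\begin{equation}\label{eq:regime}
\begin{aligned}
M_1&\ge c^{-\gamma}n,&\delta/r&\le c&&\text{if }R=R_2,\\
M_2&\ge c^{-\gamma}n,&\delta/r^2&\le c&&\text{if }R=R_3\text{ or }R_4 .
\end{aligned}
\end{equation}
For small $c$, this ensures $J\ge n$ and $\mu_a\in[1/4,3/4]$ at all sites in each construction below.

\paragraph{Case 2: $R=R_2$.} Take $d_0=2$ and $N=1$. Each site draws a uniform sign $\sigma$. Put
\[
\rho_1=1+r\sigma/2,\qquad\rho_2=1-r\sigma/2,\qquad g=(-1)^e\sigma\delta/r .
\]
Set $\pi_a=\rho_a/d$ and $\mu_a=1/2+g/\rho_a$ for $a\le2$. Other arms have $\pi_a=1/d$ and $\mu_a=1/2$. Then $\mu_1-\mu_2=(-1)^{e+1}\delta/(1-r^2/4)$, so $e\succ_\delta e+1$. The overlap and propensity error constraints hold. Since $|\mu_a-1/2|\le2\delta/r$, we can place $J\gtrsim M_1$ sites.

A subject in arm $a\le2$ contributes the factor $(\rho_a/2+yg)/d$ to the likelihood. Expand the product of these factors in monomials $(r\sigma)^ig^j$, where $i+j\le k$. The mean of a monomial depends on $e$ only if both $i$ and $j$ are odd. This requires $k\ge2$, and the monomial then has size at most $r|g|=\delta$. Lemma~\ref{lem:tv}(a) gives $\TV^2\lesssim n^2\delta^2/M_1=c^{2+\gamma}$, and Lemma~\ref{lem:cycle} applies.

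\paragraph{Case 3: $R=R_3$ and $d\ge3$.} Take $d_0=3$. Arms above three have $\pi_a=1/d$ and $\mu_a=1/2$. Vectors below lie in $\R^3$, with indices modulo three. Put
\[
f_j=\one_j-\one_{j+1},\qquad\tau=r/8,\qquad\lambda=\delta/(s_0\tau^2),
\]
where $s_0\le1$ is a small absolute constant.

\medskip

\emph{The priors.} Each block draws a type $t$ uniformly from $\{0,1,2,3\}$. It then draws a level $\ell\in\{-1,0,1\}$, whose conditional law given $t$ will depend on $e$. Put $\tau_j=\tau\{1+\one(j=t)\}$ for $j=1,2,3$. Each site independently draws three independent uniform signs $\sigma_j$, and sets
\[
u=\sum_{j=1}^3\tau_j\sigma_jf_j,\qquad\rho=1+u,\qquad\rho^\circ=\rho-\tau_e\sigma_ef_e .
\]
Define $\zeta$ and $g$ by
\[
\zeta_e=-\frac{\rho^\circ_e}{\rho^\circ_e+\rho^\circ_{e+1}},\qquad
\zeta_{e+1}=-\frac{\rho^\circ_{e+1}}{\rho^\circ_e+\rho^\circ_{e+1}},\qquad
\zeta_{e+2}=1,\qquad g=\frac{2\delta\sigma_e}{\tau_e}\,\zeta .
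\]
The vector $\zeta$ has coordinates in $[-1,1]$ that sum to zero, and it does not involve $\sigma_e$. For $a\le3$ let
\[
\pi_a=\rho_a/d,\qquad\mu_a=1/2+\lambda\ell+g_a/\rho_a .
\]
Since $|u_a|\le3r/8$, the overlap and propensity error constraints hold. Substituting $\rho_e=\rho_e^\circ+\tau_e\sigma_e$ and $\rho_{e+1}=\rho^\circ_{e+1}-\tau_e\sigma_e$ gives $\rho_{e+1}g_e-\rho_eg_{e+1}=2\delta$. Therefore
\[
\mu_e-\mu_{e+1}=\frac{2\delta}{\rho_e\rho_{e+1}}\ge2\delta(8/11)^2\ge\delta .
\]
Each $\mu_a$ varies by at most $\omega_1=8\delta/\tau$ within a block, and by at most $\omega_2=2\lambda+\omega_1\asymp\delta/r^2$ overall. We can thus place the sites with $J\gtrsim M_2$ and $JN\gtrsim M_1$.

\medskip

\emph{Matching moments.} Put $h=\lambda\ell u+g$. A subject in arm $a\le3$ contributes the likelihood factor
\begin{equation}\label{eq:factor}
\frac1d\big\{\rho_a(1/2+y\lambda\ell)+yg_a\big\}=\frac1d\big\{1/2+y\lambda\ell+u_a/2+yh_a\big\}.
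\end{equation}
Given $(t,\ell)$, the pairs $(u,h)$ have mean zero and are independent across sites. If the subjects occupy distinct sites, $p_e$ is therefore determined by the law of $\ell$. If $k=2$ and they share a site, it is determined by that law together with $\E uu^\top$, $\E uh^\top$ and $\E hh^\top$. We make all four independent of $e$.

Let $S_0=\sum_jf_jf_j^\top$, and $S_t=S_0+3f_tf_t^\top$ for $t=1,2,3$. Then $\E(uu^\top\mid t)=\tau^2S_t$, which does not depend on $e$. Write
\[
L_t=\E(\ell\mid t),\qquad L'_t=\E(\ell^2\mid t),\qquad\bar\zeta_{(t)}=\E(\zeta\mid t),\qquad\bar\zeta=\E\zeta .
\]
Averaging over $\sigma_e$ gives $\E(ug^\top\mid t,\ell)=2\delta f_e\bar\zeta_{(t)}^\top$. Using $\delta=s_0\lambda\tau^2$, we obtain
\begin{align}
\E uh^\top&=\lambda\tau^2\big\{\E(L_tS_t)+2s_0f_e\bar\zeta^\top\big\},\label{eq:uh}\\
\E hh^\top&=\lambda^2\tau^2\Big\{\E(L'_tS_t)+2s_0\E\big[L_t(f_e\bar\zeta_{(t)}^\top+\bar\zeta_{(t)}f_e^\top)\big]+4s_0^2\,\E\big(\zeta\zeta^\top\tau^2/\tau_e^2\big)\Big\}.\label{eq:hh}
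\end{align}
Let $\mathcal S$ be the space of symmetric $3\times3$ matrices with zero row sums. The three matrices $f_jf_j^\top$ form a basis of $\mathcal S$. Hence $(x_t)_{t=0}^3\mapsto(\E x_t,\E(x_tS_t))$ is a fixed linear bijection from $\R^4$ to $\R\times\mathcal S$.

First choose $L$ so that $\E L_t=0$ and $\E(L_tS_t)=-s_0(f_e\bar\zeta^\top+\bar\zeta f_e^\top)$. Then $L_t=O(s_0)$, and \eqref{eq:uh} becomes $\delta(f_e\bar\zeta^\top-\bar\zeta f_e^\top)$. This matrix is antisymmetric with zero row sums, so its $(1,2)$, $(2,3)$ and $(3,1)$ entries are equal. Its $(e,e+1)$ entry is $\delta(\bar\zeta_{e+1}+\bar\zeta_e)=-\delta$. It is therefore independent of $e$.

Next choose $L'$ so that $\E L'_t=1/2$ and the braces in \eqref{eq:hh} equal $\E S_t/2$. The last two terms in those braces lie in $\mathcal S$ and are $O(s_0)$, so $L'_t=1/2+O(s_0)$. For small $s_0$ we have $|L_t|\le L'_t\le1$. Thus $\Pb(\ell=\pm1\mid t)=(L'_t\pm L_t)/2$ defines a valid conditional law. Marginally, $\ell$ has probabilities $(1/4,1/2,1/4)$ for every $e$. This establishes the equality condition of Lemma~\ref{lem:tv}(b).

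\medskip

\emph{Bounding the remaining differences.} For small $c$ we have $\lambda\le1/4$, and so $\delta\le\tau^2$. Condition on $(t,\ell)$. At one site, expand the product of the left sides of \eqref{eq:factor} as a polynomial in $\tau_e\sigma_e$ and $\delta\sigma_e/\tau_e$. Its coefficients do not involve $\sigma_e$, and their absolute sum is at most exponential in the number of subjects there. A monomial containing $\delta\sigma_e/\tau_e$ has mean zero unless its total degree is even. In that case its size is at most $\delta\vee(\delta^2/\tau^2)=\delta$. Multiplying over sites, we see that replacing $g$ by zero changes $p_e$ by at most $C^k\delta$.

With $g=0$, the mass function is $\E\{F(\ell)H(t)\}$, where
\[
F(\ell)=\prod_{i=1}^k\{1/2+y_i\lambda\ell\,\one(a_i\le3)\},\qquad H(t)=\E\Big\{\prod_{i=1}^k\pi_{a_i}(X_i)\ \Big|\ t\Big\},
\]
and the sites $X_i$ are held fixed. We have $|F-2^{-k}|\le k\lambda$. Since $u$ has conditional mean zero, we also have $|H-d^{-k}|\le C^k\tau^2$. The covariance of $F$ and $H$ is thus $O(kC^k\lambda\tau^2)=O(kC^k\delta)$. Neither $\E F$ nor $\E H$ depends on $e$. After enlarging $C$, we conclude that $|p_e-p_1|\le C^k\delta$.

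Lemma~\ref{lem:tv}(b) now gives $\TV^2\lesssim n^3\delta^2/(M_1M_2)=c^{2+2\gamma}$, and Lemma~\ref{lem:cycle} applies.

\paragraph{Case 4: $R=R_4$.} Take $d_0=d$ and $N=1$. Put $\kappa=\eta r^2/2$ and $\lambda=\delta/(s_0\kappa)$, for a small constant $s_0\le1$. At each site let $\mu=1/2+\lambda\xi$, with $(\pi,\xi)$ drawn as follows.
\begin{itemize}
\item With probability $1-\kappa$, take $\pi=\bar\pi:=(1/d,\dots,1/d)$ and $\xi=s_0\kappa\one_e$.
\item With probability $\kappa$, call the site exceptional and draw $(\pi,\xi)$ from Lemma~\ref{lem:mimic}, with
\[
z=z_0-\frac{1-\kappa}{\kappa}\,\Phi(\bar\pi,s_0\kappa\one_e).
\]
\end{itemize}
Because $\Phi$ is a polynomial and $\Phi(\bar\pi,0)=0$, we have $\|z-z_0\|_\infty=O(s_0)$. The lemma therefore applies for small $s_0$. At both kinds of site, $\mu_e-\mu_{e+1}\ge\delta$. Also $|\mu_a-1/2|\lesssim\lambda\asymp\delta/r^2$, so we can place $J\gtrsim M_2$ sites.

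By Markov's inequality, the fraction of exceptional sites is at most $r^2/2$ with probability at least $1-\eta$. On that event $\|\pi_a-1/d\|\le r$ and Assumption~\ref{as:overlap} holds. Hence $\Pi_e$ gives the model probability at least $1-\eta$.

The law of $\pi$ and the vector $\E\Phi(\pi,\xi)=\kappa z_0$ do not depend on $e$. Expanding
\[
p_e=\E\prod_{i=1}^k\pi_{a_i}(1/2+y_i\lambda\xi_{a_i})
\]
therefore shows that $p_e=p_1$ for $k<d$. For every $k$, the factors lie in $[0,1]$, so
\[
\Big|p_e-2^{-k}\,\E\prod_{i=1}^k\pi_{a_i}\Big|\le k\lambda\,\E\|\xi\|_\infty\lesssim k\lambda\kappa\lesssim k\delta .
\]
Lemma~\ref{lem:tv}(a) gives $\TV^2\lesssim n^d\delta^2/M_2^{d-1}=c^{2+(d-1)\gamma}$. Lemma~\ref{lem:cycle} completes the proof. \qed

\subsection*{Proof of the lower bounds in Theorem~\ref{thm:main}}

For $\cP$, take $r=1$ above and use $\cP(\nu,\widehat\pi,1)\subseteq\cP$. For $\cP_M$ with $M<n$, use Case 1, which does not involve the covariates. For $M\ge n$, use Case 4 with $r=1$ and the $J=M$ strata as sites. No smoothness constraint applies. The argument requires only that $\delta$ and $n^d\delta^2/M^{d-1}$ be below a small constant, which gives the stated bound.

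In each construction the covariate distribution is fixed. All propensity scores are at least $1/(2d)$ or are drawn from the law in Lemma~\ref{lem:mimic}. This proves the last assertion of the theorem. \qed

\subsection*{Proof of Corollary~\ref{cor:param}}

Put $\delta=\delta_n(\cP)/2>0$. If the conclusion failed, then under every $\Pb\in\cP$ all estimation errors would be less than $c_0\delta/2$ with probability at least $1-\alpha$. The estimator would be $\delta$-comparable, contradicting the definition of $\delta_n(\cP)$. \qed

\subsection*{Proof of Corollary~\ref{cor:cycle}}

Apply the matching procedure separately to each pair of arms. The proof of Proposition~\ref{prop:match}, with two arms in place of $d$, bounds the error probability by $O\{(n\delta^2)^{-1}+(n^2\delta^{2+\gamma})^{-1}\}=o(1)$. Thus a reliable procedure exists.

Now use the priors of Case 4 with $r=1$ and the given $\delta$. We have $\delta\to0$ and $J\gtrsim\delta^{-\gamma}\gg n$, so the construction applies for large $n$. It gives $\TV^2(\overline\Pb_e,\overline\Pb_1)\lesssim n^d\delta^{2+(d-1)\gamma}\to0$. The fraction of exceptional sites converges in probability to $\kappa<1/2$, so $\Pi_e(\cP)\to1$.

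A reliable procedure reports that $e$ beats $e+1$ with probability tending to one under $\overline\Pb_e$, and hence under $\overline\Pb_1$. By a union bound, it reports the whole cycle with probability tending to one under $\overline\Pb_1$. Since $\Pi_1(\cP)\to1$, the same holds along some sequence of distributions in $\cP$ from the supports of $\Pi_1$. \qed

\end{document}
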